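\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,bm,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\zero{\bm{0}}
\def\one{\bm{1}}
\def\va{\bm{a}}
\def\vs{\bm{s}}
\def\vt{\bm{t}}
\def\vx{\bm{x}}
\def\vy{\bm{y}}
\def\vg{\bm{\gamma}}
\def\FC{\mathcal{F}}
\def\LC{\mathcal{L}}
\def\MC{\mathcal{M}}
\def\NC{\mathcal{N}}
\def\Real{\mathbb{R}}
\def\diag{\mathrm{diag}}
\def\opt{\mathrm{opt}}
\def\tr{\mathrm{tr}}
\def\HT{\mathsf{H}}
\def\Primal{\mathsf{P}}
\def\Dual{\mathsf{D}}
\def\Aux{\mathsf{R}}

\title{A Short Proof of the Optimality Conditions for Solving Hottopixx Models by Row and Column Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hottopixx methods find the spectral signatures of the materials in a hyperspectral image by solving a large linear programming (LP) problem.
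Mizutani gave two conditions under which a solution to a small subproblem extends to a solution to the full problem, and based the row and column expansion algorithm on them.
The original proof constructs primal and dual solutions to the full LP and verifies them block by block.
We prove the whole theorem from a single inequality, without forming the full LP or its dual.
The only outside result we use is the LP duality theorem, applied once to the subproblem.
The same inequality bounds the error when the two conditions hold only approximately.
\end{abstract}

\section{Introduction} \label{Sec: introduction}
Each pixel of a hyperspectral image records a spectrum that is usually a mixture of the spectra of a few materials, called endmembers.
Endmember extraction is the task of recovering those few spectra.
Self-dictionary methods do this by searching for a small set of pixels from which all the others can be reconstructed.

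The Hottopixx method of Bittorf et al.\ \cite{Bit12}, refined in \cite{Gil13, Gil14, Miz22}, relaxes this search to a linear programming (LP) problem.
An image with $n$ pixels leads to at least $n^2$ variables.
To cope with this size, Mizutani \cite{Miz24} introduced the row and column expansion (RCE) algorithm in 2024.
RCE solves the model on a subset of the pixels and enlarges the subset until two conditions are met.
Its correctness rests on the main theorem of that paper, Theorem~2 of \cite{Miz24}, which says that these conditions certify optimality for the whole image.

The proof in \cite{Miz24} is the only one we know of.
It uses an equivalence theorem for the model and its LP form, a separate argument for the first half of the statement, and two lemmas that extend the primal and dual solutions of the subproblem to the full LP.
We show that all four can be dispensed with. Our note makes two contributions.

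\paragraph{Shortening the proof}
We show in Lemma~\ref{Lem: bound} that the dual solution of the subproblem gives a lower bound on the residual of every feasible matrix of the full model.
Both parts of Mizutani's theorem, restated as Theorem~\ref{Thm: main}, can be read off from this bound with no added assumptions.

\paragraph{Allowing for tolerances}
The bound holds whether or not the two conditions are met.
It therefore also limits the loss of accuracy caused by stopping RCE early, as recorded in Corollary~\ref{Cor: gap}.

\subsection{Organization of This Paper}
Section~\ref{Sec: related work} describes the earlier work we draw on, and Section~\ref{Sec: preliminaries} fixes the notation.
Section~\ref{Sec: models} states the theorem.
Section~\ref{Sec: bound} presents the lower bound and compares the two proofs.
Complete proofs are in the appendices.

\section{Related Work} \label{Sec: related work}
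\subsubsection{Hottopixx Methods}
The robustness of Hottopixx to noise was studied by Gillis \cite{Gil13}, by Gillis and Luce \cite{Gil14}, and by Mizutani \cite{Miz22}.
We work with the model of \cite{Miz22}.
The subproblems, the two conditions, and the statement of Theorem~\ref{Thm: main} are all due to Mizutani \cite{Miz24}, who later combined RCE with a data reduction step \cite{Miz25}.

\subsubsection{Column Generation and Lagrangian Bounds}
Our argument adapts two classical ideas.
The first is to bound the value of a large LP by the value of a restricted one plus a reduced-cost term; see the survey by L\"ubbecke and Desrosiers \cite{Lub05}.
The second is to handle variable upper bounds one row at a time by taking positive parts, as in the Lagrangian relaxation of location problems by Cornu\'ejols, Fisher and Nemhauser \cite{Cor77}.
Algorithms that generate rows and columns together were developed by Avella, Sassano and Vasil'ev \cite{Ave07} for the $p$-median problem, and by Muter, Birbil and B\"ulb\"ul \cite{Mut13} for a general class of LPs.

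\section{Preliminaries} \label{Sec: preliminaries}
\subsection{Notation}
We keep the notation of \cite{Miz24}.
Fix any matrix $A = [\va_1, \ldots, \va_n] \in \Real^{d \times n}$ and a positive integer $r$, and put $\NC = \{1, \ldots, n\}$.
For $\LC \subset \NC$, the matrix $A(\LC)$ lists the columns $\va_i$ with $i \in \LC$ in increasing order of $i$.
The symbols $\zero$ and $O$ stand for a zero vector and matrix, $\one$ and $J$ for an all-ones vector and matrix, and $I$ for the identity.
Inequalities and the positive part $(\cdot)^+$ are taken entrywise.
The operator $\diag$ extracts the diagonal of a square matrix and turns a vector into a diagonal matrix.
For matrices, $\langle B, C \rangle = \tr(B^\top C)$ and
\begin{align*}
    \|B\|_1 = \max_j \|B(:,j)\|_1,
\end{align*}
where $B(:,j)$ is column $j$ of $B$.
Finally, $\opt(\cdot)$ is the optimal value of a problem.

\subsection{Duality for LP Problems} \label{Subsec: duality}
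Consider the pair
\begin{alignat*}{2}
     & \min \ \bm{c}^\top \vx                      & \quad & \text{s.t.} \ \ B\vx = \bm{b}, \ C\vx \le \bm{h}, \ \vx \ge \zero,   \\
     & \max \ \bm{b}^\top \vy - \bm{h}^\top \bm{z} &       & \text{s.t.} \ \ B^\top \vy - C^\top \bm{z} \le \bm{c}, \ \bm{z} \ge \zero.
\end{alignat*}
The duality theorem \cite[Theorem 4.4]{Ber97} states that if the first problem has an optimal solution, then so does the second, and the two optimal values agree.

\section{Solving Hottopixx Models Through Subproblems} \label{Sec: models}
\subsection{The Model and Its Subproblems}
Take $\LC \subset \MC \subset \NC$, where equality is allowed, with sizes $\ell = |\LC| \ge r$ and $m = |\MC|$.
Let $\FC(\ell, m)$ consist of the matrices $X \in \Real^{\ell \times m}$ such that
\begin{align*}
    \sum_{i=1}^{\ell} X(i,i) = r, \quad 0 \le X(i,j) \le X(i,i) \le 1 \ \text{ for all } i, j,
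\end{align*}
and define
\begin{align*}
    \HT(\LC, \MC): \ \min_{X \in \FC(\ell, m)} \| [A(\LC), A(\MC \setminus \LC)] - A(\LC) X \|_1 .
\end{align*}
We call the matrix inside the norm the \textit{residual} of $X$.
The full Hottopixx model is $\HT(\NC, \NC)$, which minimizes $\|A - AX\|_1$ over $\FC(n,n)$.

RCE works with the following LP in $X \in \Real^{\ell \times \ell}$, $F, G \in \Real^{d \times \ell}$ and $u \in \Real$:
\begin{align*}
    \Primal(\LC, \LC): \ \min \ \ & u                                            \\
    \text{s.t.} \ \               & A(\LC) X + F - G = A(\LC),                   \\
                                  & (F + G)^\top \one \le u \one,                \\
                                  & F \ge O, \ G \ge O, \ X \in \FC(\ell, \ell).
\end{align*}
Its dual has the variables $Y \in \Real^{d \times \ell}$, $Z \in \Real^{\ell \times \ell}$, $\vs, \vt \in \Real^\ell$ and $v \in \Real$:
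\begin{align}
    \Dual(\LC, \LC): \ \max \ \ & \langle A(\LC), Y \rangle + r v - \one^\top \vt \notag                \\
    \text{s.t.} \ \             & A(\LC)^\top Y + v I \notag                                            \\
                                & \quad \le \diag(\vt) + Z^\top - \diag(Z^\top \one), \label{Eq: D1}    \\
                                & -J \, \diag(\vs) \le Y \le J \, \diag(\vs), \label{Eq: D2}            \\
                                & \one^\top \vs \le 1, \label{Eq: D3}                                   \\
                                & \vs \ge \zero, \ \vt \ge \zero, \ Z \ge O. \notag
\end{align}
To match this pair with Section~\ref{Subsec: duality}, attach $Y$ to the matrix equation, $v$ to $\tr(X) = r$, $\vs$ to the column sum constraints, $Z(j,i)$ to $X(i,j) \le X(i,i)$, and $\vt(i)$ to $X(i,i) \le 1$.
The constraint $u \ge 0$ is implied by the others.
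Then (\ref{Eq: D1}), (\ref{Eq: D2}) and (\ref{Eq: D3}) are the dual constraints belonging to $X$, $(F,G)$ and $u$, respectively.

\subsection{Optimality Conditions}
From now on, $(X^*, F^*, G^*, u^*)$ and $(Y^*, Z^*, \vs^*, \vt^*, v^*)$ are arbitrary optimal solutions to $\Primal(\LC, \LC)$ and $\Dual(\LC, \LC)$.
The duality theorem gives
\begin{align} \label{Eq: equal values}
    u^* = \langle A(\LC), Y^* \rangle + r v^* - \one^\top \vt^*.
\end{align}
Each omitted pixel $j \in \NC \setminus \LC$ is tested twice.
The first test asks how well the pixels in $\LC$ can represent it, by solving
\begin{align*}
    \Aux_j(\LC, X^*): \ \min_{\zero \le \vg \le \diag(X^*)} \| \va_j - A(\LC) \vg \|_1 .
\end{align*}
The second asks whether it could help to represent the pixels in $\LC$, by evaluating
\begin{align*}
    \delta_j = v^* + \one^\top ((Y^*)^\top \va_j)^+ .
\end{align*}
Let $\vg_j^*$ be any optimal solution to $\Aux_j(\LC, X^*)$, and let $\Gamma^*$ have the columns $\vg_j^*$ in increasing order of $j \in \NC \setminus \LC$.
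For a permutation matrix $\Pi$ with $A \Pi = [A(\LC), A(\NC \setminus \LC)]$, put
\begin{align*}
    \hat{X} = \Pi \begin{bmatrix} X^* & \Gamma^* \\ O & O \end{bmatrix} \Pi^\top \in \Real^{n \times n}.
\end{align*}

\begin{thm}[Theorem 2 of \cite{Miz24}] \label{Thm: main}
    In the setting above, define two conditions.
    \begin{enumerate}[(C1)]
        \item $\opt(\Aux_j(\LC, X^*)) \le \opt(\Primal(\LC, \LC))$ for all $j \in \NC \setminus \LC$.
        \item $\delta_j \le 0$ for all $j \in \NC \setminus \LC$.
    \end{enumerate}
    They have the following consequences.
    \begin{enumerate}[(i)]
        \item Under (C1), $\opt(\HT(\LC, \LC)) = \opt(\HT(\LC, \NC))$, and $[X^*, \Gamma^*]$ is optimal for $\HT(\LC, \NC)$.
        \item Under (C1) and (C2), $\opt(\HT(\LC, \LC)) = \opt(\HT(\NC, \NC))$, and $\hat{X}$ is optimal for $\HT(\NC, \NC)$.
    \end{enumerate}
\end{thm}
Appendix~\ref{Appx: theorem} derives the theorem from the lemma in the next section.

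\section{Bounding the Residual Directly} \label{Sec: bound}
\subsection{Ordering the Pixels} \label{Subsec: ordering}
The map $X \mapsto \Pi X \Pi^\top$ is a bijection of $\FC(n,n)$, since it permutes rows and columns in the same way.
Permuting columns preserves $\| \cdot \|_1$, so
\begin{align*}
    \| A - A (\Pi X \Pi^\top) \|_1 = \| A\Pi - (A\Pi) X \|_1 .
\end{align*}
The subproblems and the two tests involve $A$ only through $A(\LC)$ and $A(\NC \setminus \LC)$.
Replacing $A$ by $A\Pi$, we may therefore assume in the rest of the paper that
\begin{align*}
    \LC = \{1, \ldots, \ell\} \quad \text{and} \quad \Pi = I.
\end{align*}

\subsection{The Lower Bound}
Under (C1), the matrices in Theorem~\ref{Thm: main} have residual norm at most $u^*$ by construction.
What needs proof is that no feasible matrix does better.
It is enough to look at the first $\ell$ columns of the residual.

\begin{lem} \label{Lem: bound}
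    Every $X = [\vx_1, \ldots, \vx_n] \in \FC(n,n)$ satisfies
    \begin{align} \label{Eq: bound}
        \max_{j \le \ell} \| \va_j - A \vx_j \|_1 \ \ge \ u^* - \sum_{i > \ell} \delta_i X(i,i).
    \end{align}
\end{lem}
We prove this in Appendix~\ref{Appx: lemma}.
The two parts of Theorem~\ref{Thm: main} correspond to two reasons why the sum in (\ref{Eq: bound}) can be dropped.
In part (i), the entries $X(i,i)$ with $i > \ell$ vanish.
In part (ii), their coefficients $\delta_i$ are nonpositive.
Keeping the sum gives a quantitative version of part (ii).

\begin{cor} \label{Cor: gap}
    Let $\epsilon_1, \epsilon_2 \ge 0$.
    If $\opt(\Aux_j(\LC, X^*)) \le u^* + \epsilon_1$ and $\delta_j \le \epsilon_2$ for all $j \in \NC \setminus \LC$, then $\hat{X} \in \FC(n,n)$ and
    \begin{align*}
        u^* - r \epsilon_2 \le \opt(\HT(\NC, \NC)) \le \| A - A \hat{X} \|_1 \le u^* + \epsilon_1 .
    \end{align*}
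\end{cor}
See Appendix~\ref{Appx: corollary} for the proof.
Thus, if RCE runs its two tests with tolerances $\epsilon_1$ and $\epsilon_2$, the value of its output is within $\epsilon_1 + r \epsilon_2$ of the optimum, however many pixels were omitted.

\subsection{Discussion on the Two Proofs}
Both proofs start from (\ref{Eq: equal values}).
To obtain part (ii), Lemmas~2 and~3 of \cite{Miz24} build all four primal and all five dual variables of the full LP, and check their feasibility and objective values.
Theorem~1 of \cite{Miz24} then carries optimality from the LP back to the Hottopixx model.
Part (i) is proved separately.

Here, an omitted row $i$ is handled by the scalar inequality
\begin{align} \label{Eq: scalar}
    b \, X(i,j) \le b^+ X(i,i) \quad \text{for } b \in \Real,
\end{align}
which is immediate from $0 \le X(i,j) \le X(i,i)$.
It does the job of the block $((Y^*)^\top A(\NC \setminus \LC))^+$ in Mizutani's dual solution, so no dual solution has to be built or verified.
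Moreover, (\ref{Eq: bound}) concerns the residual itself and applies to $\HT(\LC, \LC)$, $\HT(\LC, \NC)$ and $\HT(\NC, \NC)$ alike.
This removes both the equivalence theorem and the separate argument for part (i).

\begin{remark}
    Theorem~\ref{Thm: main} includes the case $\ell = r$, in which $v^*$ can be positive.
    Indeed, $X = I$ then shows that $u^* = 0$, and $(O, O, \zero, c\one, c)$ is optimal for $\Dual(\LC, \LC)$ for each $c \ge 0$.
    Hence Lemma~1 of \cite{Miz24}, which asserts $v^* \le 0$ for $\ell \ge r$, should be read with $\ell > r$.
    Neither proof of the theorem uses that lemma.
\end{remark}

\section{Concluding Remarks}
We asked how much is needed to justify the stopping rule of RCE.
The answer is LP duality for the subproblem and one estimate for each row of a feasible matrix.
The resulting inequality also bounds the error at every iteration.
It does not control how many iterations RCE takes or how large $\LC$ becomes, and we leave these questions from \cite{Miz24} open.
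It would also be worthwhile to measure how much time the tolerances in Corollary~\ref{Cor: gap} save on real images.

\begin{thebibliography}{99}

\bibitem{Ave07}
P.~Avella, A.~Sassano, and I.~Vasil'ev.
Computational study of large-scale $p$-median problems.
\emph{Mathematical Programming}, 109(1):89--114, 2007.

\bibitem{Ber97}
D.~Bertsimas and J.~N. Tsitsiklis.
\emph{Introduction to Linear Optimization}.
Athena Scientific, 1997.

\bibitem{Bit12}
V.~Bittorf, B.~Recht, C.~R\'e, and J.~A. Tropp.
Factoring nonnegative matrices with linear programs.
In \emph{Advances in Neural Information Processing Systems 25}, 2012.

\bibitem{Cor77}
G.~Cornu\'ejols, M.~L. Fisher, and G.~L. Nemhauser.
Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms.
\emph{Management Science}, 23(8):789--810, 1977.

\bibitem{Gil13}
N.~Gillis.
Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices.
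\emph{SIAM Journal on Matrix Analysis and Applications}, 34(3):1189--1212, 2013.

\bibitem{Gil14}
N.~Gillis and R.~Luce.
Robust near-separable nonnegative matrix factorization using linear optimization.
\emph{Journal of Machine Learning Research}, 15:1249--1280, 2014.

\bibitem{Lub05}
M.~E. L\"ubbecke and J.~Desrosiers.
Selected topics in column generation.
\emph{Operations Research}, 53(6):1007--1023, 2005.

\bibitem{Miz22}
T.~Mizutani.
Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability.
\emph{SIAM Journal on Matrix Analysis and Applications}, 43(3):1029--1057, 2022.

\bibitem{Miz24}
T.~Mizutani.
Endmember extraction from hyperspectral images using self-dictionary approach with linear programming.
arXiv:2404.13098, 2024.

\bibitem{Miz25}
T.~Mizutani.
Hyperspectral image data reduction for endmember extraction.
arXiv:2512.10506, 2025.

\bibitem{Mut13}
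\.{I}.~Muter, \c{S}.~\.{I}. Birbil, and K.~B\"ulb\"ul.
Simultaneous column-and-row generation for large-scale linear programs with column-dependent-rows.
\emph{Mathematical Programming}, 142(1--2):47--82, 2013.

\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{Lem: bound}} \label{Appx: lemma}
\begin{IEEEproof}
    Write $Y^* = [\vy_1, \ldots, \vy_\ell]$, and for each $i \in \NC$ put
    \begin{align*}
        q_i = v^* X(i,i) + \sum_{j \le \ell} (\va_i^\top \vy_j) X(i,j).
    \end{align*}
    For $i > \ell$, inequality (\ref{Eq: scalar}) gives $q_i \le \delta_i X(i,i)$.
    For $i \le \ell$, multiply entry $(i,j)$ of (\ref{Eq: D1}) by $X(i,j) \ge 0$ and sum over $j \le \ell$.
    Since $\vt^* \ge \zero$, $Z^* \ge O$ and $X(i,j) \le X(i,i) \le 1$, we get
    \begin{align*}
        q_i & \le \vt^*(i) X(i,i) + \sum_{j \le \ell} Z^*(j,i) \bigl( X(i,j) - X(i,i) \bigr) \\
            & \le \vt^*(i).
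    \end{align*}
    As $\tr(X) = r$, the $q_i$ add up to $r v^* + \sum_{j \le \ell} \vy_j^\top A \vx_j$.
    Hence, by (\ref{Eq: equal values}),
    \begin{align*}
        u^* & = \sum_{j \le \ell} \vy_j^\top (\va_j - A \vx_j) + \sum_{i=1}^{n} q_i - \one^\top \vt^*   \\
            & \le \sum_{j \le \ell} \vs^*(j) \| \va_j - A \vx_j \|_1 + \sum_{i > \ell} \delta_i X(i,i).
    \end{align*}
    The second line uses the two bounds on $q_i$ and $\| \vy_j \|_\infty \le \vs^*(j)$, which is (\ref{Eq: D2}).
    The weights $\vs^*(j)$ are nonnegative and sum to at most one by (\ref{Eq: D3}), so (\ref{Eq: bound}) follows.
\end{IEEEproof}

\section{Proof of Theorem \ref{Thm: main}} \label{Appx: theorem}
\begin{IEEEproof}
    Order the pixels as in Section~\ref{Subsec: ordering}.
    Since $X^* \in \FC(\ell, \ell)$ and $\zero \le \vg_j^* \le \diag(X^*)$, the matrices $X^*$, $[X^*, \Gamma^*]$ and $\hat{X}$ are feasible for $\HT(\LC, \LC)$, $\HT(\LC, \NC)$ and $\HT(\NC, \NC)$, respectively.
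    In each of their residuals, column $j$ has norm
    \begin{align} \label{Eq: columns}
        \begin{cases}
            \| F^*(:,j) - G^*(:,j) \|_1 \le u^* & \text{if } j \le \ell, \\
            \opt(\Aux_j(\LC, X^*))              & \text{if } j > \ell,
        \end{cases}
    \end{align}
    where the inequality holds because $F^*, G^* \ge O$ and $(F^* + G^*)^\top \one \le u^* \one$.
    Under (C1), all three matrices thus have objective value at most $u^*$.
    It remains to show that no feasible matrix has a value below $u^*$.

    \fbox{Part (i)} \
    Pad any feasible matrix of $\HT(\LC, \LC)$ or $\HT(\LC, \NC)$ with zeros to size $n \times n$.
    The result lies in $\FC(n,n)$, has the same first $\ell$ residual columns, and makes the sum in (\ref{Eq: bound}) vanish.
    By Lemma~\ref{Lem: bound}, the original matrix has objective value at least $u^*$.
    So both problems have optimal value $u^*$, and $[X^*, \Gamma^*]$ is optimal for $\HT(\LC, \NC)$.

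    \fbox{Part (ii)} \
    Under (C2), the sum in (\ref{Eq: bound}) is nonpositive, so $\| A - AX \|_1 \ge u^*$ for every $X \in \FC(n,n)$.
    Thus $\HT(\NC, \NC)$ also has optimal value $u^*$, and $\hat{X}$ attains it.
\end{IEEEproof}

\section{Proof of Corollary \ref{Cor: gap}} \label{Appx: corollary}
\begin{IEEEproof}
    The feasibility of $\hat{X}$ and (\ref{Eq: columns}) were obtained without (C1) or (C2), and they give the last two inequalities.
    Every $X \in \FC(n,n)$ satisfies $\sum_{i > \ell} \delta_i X(i,i) \le \epsilon_2 \, \tr(X) = r \epsilon_2$, so Lemma~\ref{Lem: bound} gives the first.
\end{IEEEproof}

\end{document}
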